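\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{Sandwiching the Tangent Kernel: A Short Proof that\\ Wide ReLU Networks Fit Every Output at a Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

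\begin{document}
\maketitle

\begin{abstract}
Wide neural networks trained by gradient flow fit their data exponentially fast. The main theorem of Xu and Bu's DebiNet paper asserts this for each output of a multivariate two-layer ReLU network. We give a short proof of that theorem. Throughout a neighborhood of the initialization, the tangent kernel lies between two fixed averages of i.i.d.\ matrices in the semidefinite order. A single moment estimate therefore replaces the usual concentration and perturbation lemmas, and Markov's inequality is the only tail bound needed. The proof covers all outputs simultaneously, closes a gap in the original passage from the total loss to the individual outputs, and requires less width.
\end{abstract}

\section{Introduction}

In semi-parametric regression, a flexible model absorbs the nuisance functions so that a linear coefficient can be estimated by least squares. Xu and Bu \cite{xubu} use one wide neural network with $q=1+p_L$ outputs for this purpose: one output for the response and one for each of $p_L$ selected features. Their main theorem \cite[Theorem 1]{xubu} says that gradient flow trains every output. Given $n$ samples and $m=\Omega(q^5n^6/(\delta^3\lambda_0^4))$ hidden neurons, with probability at least $1-\delta$ the residual $\be_s\in\R^n$ of output $s$ satisfies
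\begin{align}
\norm{\be_s(t)}_2^2\le \exp(-\lambda_0t)\norm{\be_s(0)}_2^2,
\label{eq:goal}
\end{align}
where $\lambda_0$ is the least eigenvalue of the infinite-width neural tangent kernel (NTK).

Their proof adapts the four lemmas of Du, Zhai, P\'oczos and Singh \cite{du}. The first concentrates the initial kernel, by Hoeffding's inequality and a union bound over its entries. The second is a separate probabilistic estimate of how far the kernel can drift. The third bounds the loss and the motion of the weights while the kernel stays positive definite, and the fourth removes the circularity between the second and third.

That argument controls the total loss $\sum_s\norm{\be_s}_2^2$. In \cite[Lemma B.3]{xubu}, inequality \eqref{eq:goal} is then inferred from the bound on the sum, and this inference is invalid because the outputs are coupled. For example, if $0<\gamma<1$ and
\begin{align}
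\frac{d\be}{dt}=-\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix}\be,\qquad \be(0)=\begin{pmatrix}0\\1\end{pmatrix},
\label{eq:example}
\end{align}
then $\norm{\be}_2$ decays exponentially, but $e_1(t)=-\exp(-t)\sinh(\gamma t)$ violates \eqref{eq:goal} however small $\gamma$ is.

We prove \eqref{eq:goal} itself, in three steps.
\begin{enumerate}
\item We sandwich the moving kernel between two averages of i.i.d.\ matrices that depend only on the initialization. This compares it directly with its infinite-width limit, and treats diagonal and off-diagonal blocks together.
\item We observe that each initial prediction is exactly Gaussian once we condition on which neurons are active. This bounds the initial residuals from above and below, which rules out \eqref{eq:example}.
\item We follow the output with the largest relative error, and obtain one differential inequality that covers all outputs.
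\end{enumerate}
The resulting width condition has $n^5$ in place of $n^6$, with the same powers of $q$, $\delta$ and $\lambda_0$.

\subsection{Related Work}

\paragraph{Convergence of wide ReLU networks}
The NTK and its block diagonal limit for several outputs are due to Jacot, Gabriel and Hongler \cite{jacot}. Li and Liang \cite{liliang} exploited the fact that few activation patterns change during training. The closest work, and the simplest earlier proof we know for the present model, is the single-output analysis in \cite{du}. From it we take the residual dynamics, the indicator of a small pre-activation, and the first-exit argument based on integrating the speed of a neuron. Song and Yang \cite{songyang} used independence across neurons and Bernstein's inequality to bound the drift by $O(nR)$ at radius $R$. They obtained width $n^4\lambda_0^{-4}$ up to logarithms, keeping the same sequence of lemmas. Our sandwich gives the same order of drift. Other width bounds, for different scalings or initializations, appear in \cite{oymak,munteanu}.

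\paragraph{Simpler proofs for other models}
Nguyen \cite{nguyen} avoids activation patterns by bounding the NTK below by the contribution of the output layer. This requires that layer to be trained, whereas here it is frozen. Zhu \cite{zhu} gives a machine-checked proof by concentration, drift and first exit, for smooth activations only. Both results concern the total loss. We know of no earlier complete proof of \eqref{eq:goal} for $q>1$.

\paragraph{Classical tools}
Diagonal dominance and the fourth-moment expansion of an i.i.d.\ sum are textbook devices. Conditioning on the active neurons appears, for the norm of a ReLU layer, in \cite{allenzhu}. A weighted maximum is a standard Lyapunov function for weakly coupled systems; see, for example, \cite{drw}. Our contribution is the sandwich and the proof built around it.

\section{Setup and Notation}

The data are $(\bZ_i,\bM_i)\in\R^{p_N}\times\R^q$ for $i\in[n]$. With $\sigma(x)=\max(x,0)$, hidden weights $\bw_r\in\R^{p_N}$ and frozen output weights $\bA_r\in\{-1,1\}^q$, the network and its residuals are
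\begin{align*}
F(\bW,\bA,\mathbf z)=\frac1{\sqrt m}\sum_{r=1}^m\bA_r\,\sigma(\bw_r^\top\mathbf z),
\qquad e_{is}=F_s(\bW,\bA,\bZ_i)-M_{is}.
\end{align*}
Write $\be_s=(e_{is})_{i\in[n]}$, which is $\mathbf F_s-\bM_s$ in the notation of \cite{xubu}, and stack $\be_1,\dots,\be_q$ into $\be\in\R^{qn}$. For matrices, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, $\preceq$ is the semidefinite order and $\otimes$ is the Kronecker product.

By \emph{gates} for $\bW$ we mean numbers $g_{ri}\in[0,1]$ that equal $1$ when $\bw_r^\top\bZ_i>0$ and $0$ when $\bw_r^\top\bZ_i<0$. A \emph{gradient flow} of the loss $\frac12\norm{\be}_2^2$ is a locally absolutely continuous path $\bW(t)$ such that, for almost every $t$ and some gates for $\bW(t)$,
\begin{align}
\frac{d\bw_r}{dt}=-\frac1{\sqrt m}\sum_{j=1}^n\sum_{h=1}^q e_{jh}A_{rh}\,g_{rj}\bZ_j,\qquad r\in[m].
\label{eq:flow}
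\end{align}
This includes the choice $g_{ri}=\ind\{\bw_r^\top\bZ_i\ge0\}$ made in \cite{xubu}. The chain rule holds almost everywhere (Appendix \ref{app:prelim}) and gives $de_{is}/dt=m^{-1/2}\sum_rA_{rs}g_{ri}\bZ_i^\top d\bw_r/dt$. Substituting \eqref{eq:flow}, we get
\begin{align}
\frac{d\be}{dt}=-\bH\be,\qquad
\bH:=\frac1m\sum_{r=1}^m\bA_r\bA_r^\top\otimes\bK_r,\qquad
(\bK_r)_{ij}:=g_{ri}g_{rj}\bZ_i^\top\bZ_j.
\label{eq:kernel}
\end{align}
Finally, define $\bH^\infty\in\R^{n\times n}$ and $\lambda_0$ by
\begin{align*}
\bH^\infty_{ij}:=\bZ_i^\top\bZ_j\,\Prob_{\bw\sim\mathcal N(\mathbf 0,\bI)}\big(\bw^\top\bZ_i\ge0,\ \bw^\top\bZ_j\ge0\big),
\qquad \lambda_0:=\lambda_{\min}(\bH^\infty).
\end{align*}

\section{Gradient Flow Fits Every Output at a Linear Rate}

The rate $\lambda_0$ is positive under a mild condition on the inputs. The proof of this known fact is recalled in Appendix \ref{app:prelim}.

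\begin{fact}[Theorem 3.1 in \cite{du}]\label{fact}
If $\bZ_1,\dots,\bZ_n$ are pairwise non-parallel unit vectors, then $\lambda_0>0$.
\end{fact}

The following statement contains \cite[Theorem 1]{xubu}. Taking $C\ge1$ loses nothing, since $C$ is only an upper bound.

\begin{theorem}\label{thm:main}
Let $\bZ_1,\dots,\bZ_n$ be pairwise non-parallel unit vectors, let $\norm{\bM_i}_2\le C$ for all $i$, where $C\ge1$, and let $\delta\in(0,1)$. Draw all $\bw_r(0)\sim\mathcal N(\mathbf 0,\bI)$ and $A_{rs}\sim\mathrm{unif}\{-1,1\}$ independently, with
\begin{align}
m\ge 10^6\,C^4\,\frac{q^5n^5}{\delta^3\lambda_0^4}.
\label{eq:width}
\end{align}
With probability at least $1-\delta$, every gradient flow from this initialization satisfies
\begin{align*}
\norm{\be_s(t)}_2^2\le\exp(-\lambda_0t)\norm{\be_s(0)}_2^2\qquad\text{for all }s\in[q]\text{ and all }t\ge0.
\end{align*}
\end{theorem}

\begin{proof}[Outline of the proof]
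The complete argument is in Appendix \ref{app:proof}. While a neuron stays within distance $R$ of its starting point, only those gates whose initial pre-activation lies in $[-R,R]$ can change. Hence $\bK_r$ stays between $\bK_r^0-\bG_r$ and $\bK_r^0+\bG_r$, where $\bK_r^0$ is its initial value and $\bG_r$ is a diagonal matrix that depends only on $\bw_r(0)$ and has small mean. Tensoring with $\bA_r\bA_r^\top$ and averaging traps $\bH$ between two i.i.d.\ averages, both close to $\bI_q\otimes\bH^\infty$.

No output starts with a negligible residual. The output with the largest relative error therefore always carries a definite share of $\norm{\be}_2$, and the weak coupling can cancel at most half of its rate of decay. This gives \eqref{eq:goal} until some neuron has moved a distance $R$. Integrating \eqref{eq:flow} shows that none ever does.
\end{proof}

\section{Discussion}

The simplification comes from making the comparison neuron by neuron, before any probability is used. The two bounding matrices do not depend on the trajectory, so uniformity in time is automatic. They also keep the factor $\bA_r\bA_r^\top$, whose mean is $\bI_q$, so the drift term $2nR$ in Lemma \ref{lem:kernel} does not grow with $q$. An entrywise bound discards this cancellation. The saving is what lets us treat the outputs individually within the original factor $q^5$.

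Two variants follow from the same proof. If only the total loss is wanted, as in \cite{du}, the lower bound in Lemma \ref{lem:init} and the maximum over outputs can both be dropped. In the notation of Appendix \ref{app:proof}, $\frac{d}{dt}\norm{\be}_2^2\le-\lambda_0\norm{\be}_2^2$ holds before the exit time as soon as $\varepsilon\le\lambda_0/2$. By \eqref{eq:params}, the width $m\ge48^2C^2q^2n^4/(\delta^{1/2}\lambda_0^4)$ then suffices.

One further use of Markov's inequality replaces $n^5$ by $4n^4$ in \eqref{eq:width}. If $\norm{\be_s(0)}_2<\eta\sqrt n/2$, then at least $3n/4$ entries of $\be_s(0)$ lie in $[-\eta,\eta]$. By \eqref{eq:smallball}, this has probability at most $8\eta/3=4\delta/(9q)$. So $\eta\sqrt n/2$ can replace $\eta$ as the lower bound on $\norm{\be_s(0)}_2$, with total failure probability at most $(\frac38+\frac18+\frac49)\delta<\delta$.

We do not claim that these widths are optimal. Like the original theorem, ours concerns training error in continuous time with a frozen output layer.

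\appendix

\section{Preliminaries on the ReLU Flow and Its Kernel}
\label{app:prelim}

This appendix records standard background that \cite{xubu} assumes or quotes.

\paragraph{Chain rule.}
Let $u=\bw_r^\top\bZ_i$. Both $u$ and $\sigma(u)$ are locally absolutely continuous, hence differentiable at almost every $t>0$. If $u(t)=0$ at such a time, the nonnegative functions $\sigma(u)$ and $\sigma(u)-u$ both vanish there, so $\sigma(u)'=u'=0$. Thus $\sigma(u)'=g_{ri}u'$ almost everywhere, for any choice of gates.

\paragraph{Existence of a flow.}
This is not used in the proof, and only shows that the theorem is not vacuous. An upper semicontinuous differential inclusion on Euclidean space with nonempty compact convex values has a solution from every point, which can be continued while it stays bounded \cite[\S7]{filippov}. As the gates vary, the right side of \eqref{eq:flow} defines such an inclusion. It grows at most linearly in $\bW$, so solutions exist for all $t\ge0$.

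\paragraph{Proof of Fact \ref{fact}, following \cite{du}.}
We have $\bv^\top\bH^\infty\bv=\E\norm{\phi(\bw)}_2^2$ for $\phi(\bw)=\sum_iv_i\bZ_i\ind\{\bw^\top\bZ_i\ge0\}$. If this is zero, then $\phi$ vanishes on every open cell cut out by the hyperplanes $\bZ_i^\perp$. These hyperplanes are distinct, so we can cross $\bZ_i^\perp$ at a point lying on none of the others. There $\phi$ jumps by $\pm v_i\bZ_i$, and hence $v_i=0$ for every $i$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

We work under the hypotheses of the theorem. Note that $\lambda_0\le\bH^\infty_{11}=1/2$.

\begin{lemma}\label{lem:kernel}
Fix $R>0$. With probability at least $1-3\delta/8$, for every $\bW$ with $\max_r\norm{\bw_r-\bw_r(0)}_2\le R$ and all gates for $\bW$,
\begin{align*}
\norm{\bH-\bI_q\otimes\bH^\infty}_2\le\varepsilon:=2nR+\frac{12\,qn^{3/2}}{\delta^{1/4}\sqrt m}.
\end{align*}
\end{lemma}

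\begin{proof}
Let $\bK_r^0$ be the matrix $\bK_r$ for the gates $\ind\{\bw_r(0)^\top\bZ_i\ge0\}$. Put $b_{ri}=\ind\{|\bw_r(0)^\top\bZ_i|\le R\}$, whose mean is $\rho:=\Prob(|\mathcal N(0,1)|\le R)\le R$. Let $\bG_r$ be the diagonal matrix with entries $(\bG_r)_{ii}=\sum_{j=1}^n(b_{ri}+b_{rj})$.

A gate with $b_{ri}=0$ keeps its initial value, so $|(\bK_r-\bK_r^0)_{ij}|\le b_{ri}+b_{rj}$. The symmetric matrices $\bG_r\pm(\bK_r-\bK_r^0)$ are therefore diagonally dominant with nonnegative diagonal, hence positive semidefinite. Tensoring with $\bA_r\bA_r^\top\succeq0$ and averaging gives the sandwich
\begin{align}
\bH^-\preceq\bH\preceq\bH^+,\qquad
\bH^\pm:=\frac1m\sum_{r=1}^m\bA_r\bA_r^\top\otimes(\bK_r^0\pm\bG_r).
\label{eq:sandwich}
\end{align}

Fix a sign. The summands depend only on the initialization and are i.i.d. Since $\bA_r$ is independent of $\bw_r(0)$ and $\E\bA_r\bA_r^\top=\bI_q$, their mean is $\bI_q\otimes\bH^\infty\pm2n\rho\,\bI$. Their Frobenius norm is at most $q(n+2n^{3/2})$, so the centered summands $\bX_r$ satisfy $\norm{\bX_r}_F\le B:=6qn^{3/2}$. Thus
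\begin{align*}
\E\norm{\bH^\pm-\E\bH^\pm}_F^4=\frac1{m^4}\sum_{r_1,\dots,r_4}\E\big[\langle\bX_{r_1},\bX_{r_2}\rangle\langle\bX_{r_3},\bX_{r_4}\rangle\big]\le\frac{3B^4}{m^2},
\end{align*}
because a term vanishes if some index occurs exactly once, and at most $3m^2$ terms remain. By Markov's inequality, $\norm{\bH^\pm-\E\bH^\pm}_F$ exceeds $2B/(\delta^{1/4}\sqrt m)$ with probability at most $3\delta/16$. Outside these two events, \eqref{eq:sandwich} gives $-\varepsilon\bI\preceq\bH-\bI_q\otimes\bH^\infty\preceq\varepsilon\bI$.
\end{proof}

\begin{lemma}\label{lem:init}
Let $U:=3C\sqrt{nq}\,\delta^{-1/4}$ and $\eta:=\delta/(6q)$. Then
\begin{align*}
\Prob\big(\norm{\be(0)}_2>U\big)\le\delta/8,\qquad \Prob\big(\min_s\norm{\be_s(0)}_2<\eta\big)\le\delta/3.
\end{align*}
\end{lemma}

\begin{proof}
Fix $i$ and $s$, and write $x_r=\bw_r(0)^\top\bZ_i$. Then $A_{rs}\sigma(x_r)=\ind\{x_r>0\}\,A_{rs}|x_r|$, and $A_{rs}|x_r|$ is a standard Gaussian independent of the sign of $x_r$. So, conditionally on $N=\#\{r:x_r>0\}\sim\mathrm{Bin}(m,1/2)$,
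\begin{align*}
e_{is}(0)\sim\mathcal N(-M_{is},\,N/m).
\end{align*}
Hence $\E e_{is}(0)^4\le C^4+6C^2+3\le10C^4$, and $\E\norm{\be(0)}_2^4\le10C^4(nq)^2$ by Cauchy--Schwarz. Markov's inequality bounds the first probability by $10\delta/81\le\delta/8$.

Markov's inequality for $(N-m/2)^2$ gives $\Prob(N<m/4)\le4/m$. When $N\ge m/4$, the conditional density of $e_{is}(0)$ is at most $2/\sqrt{2\pi}<0.8$. Since $m\ge10/\eta$ by \eqref{eq:width},
\begin{align}
\Prob\big(|e_{is}(0)|\le\eta\big)\le4/m+1.6\,\eta\le2\eta.
\label{eq:smallball}
\end{align}
The second bound follows from $\norm{\be_s(0)}_2\ge|e_{1s}(0)|$ and a union bound over $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $R:=2U\sqrt{nq/m}/\lambda_0=6Cnq/(\lambda_0\delta^{1/4}\sqrt m)$. From $\lambda_0\le1\le C$ and \eqref{eq:width},
\begin{align}
\varepsilon\le\frac{24\,Cqn^2}{\lambda_0\delta^{1/4}\sqrt m},
\qquad
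\frac{\varepsilon U}{\eta}\le\frac{432\,C^2(qn)^{5/2}}{\lambda_0\delta^{3/2}\sqrt m}\le\frac{\lambda_0}2.
\label{eq:params}
\end{align}
With probability at least $1-\delta$, the conclusion of Lemma \ref{lem:kernel} holds, $\norm{\be(0)}_2\le U$, and $\norm{\be_s(0)}_2\ge\eta$ for all $s$. On this event, take any gradient flow. Let $T\in(0,\infty]$ be the first time at which $\max_r\norm{\bw_r(t)-\bw_r(0)}_2=R$, and set
\begin{align*}
V(t):=\max_{s\in[q]}\frac{\norm{\be_s(t)}_2^2}{\norm{\be_s(0)}_2^2}.
\end{align*}
The function $V$ is locally absolutely continuous, $V(0)=1$, and $\norm{\be(t)}_2\le U\sqrt{V(t)}$.

For almost every $t\in(0,T)$, equation \eqref{eq:kernel} holds and $V$ is differentiable. Fix such a $t$ and an index $s$ attaining the maximum. Then $\norm{\be_s}_2\ge\eta\sqrt V$, so $\norm{\be}_2\le(U/\eta)\norm{\be_s}_2$. Lemma \ref{lem:kernel} and \eqref{eq:params} give
\begin{align*}
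\frac{d}{dt}\norm{\be_s}_2^2\le-2\lambda_0\norm{\be_s}_2^2+2\varepsilon\norm{\be_s}_2\norm{\be}_2\le-\lambda_0\norm{\be_s}_2^2.
\end{align*}
The $s$-th ratio touches $V$ from below at $t$, so the two have the same derivative there. Thus $V'\le-\lambda_0V$ almost everywhere on $(0,T)$, and $V(t)\le\exp(-\lambda_0t)$ for $t<T$.

If $T$ were finite, \eqref{eq:flow} and Cauchy--Schwarz would give, for every $r$,
\begin{align*}
\norm{\bw_r(T)-\bw_r(0)}_2\le\sqrt{\frac{nq}m}\int_0^T\norm{\be(t)}_2\,dt
<\sqrt{\frac{nq}m}\int_0^\infty U\exp(-\lambda_0t/2)\,dt=R,
\end{align*}
contradicting the definition of $T$. Hence $V(t)\le\exp(-\lambda_0t)$ for all $t\ge0$, which is the theorem.
\end{proof}

\end{document}
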